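\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mr}{\operatorname{min\,rank}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{THE INGERMAN--STRANG COMPLETION PROBLEM:\\ THE SHARP RANK BOUND OVER INFINITE FIELDS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the partial matrices over an infinite field whose fully specified submatrices have full rank and whose $k\times k$ submatrices, $k\ge r$, have at most $(2k-r)r$ specified entries. We prove that their largest minimal rank is exactly $2r-1$. Without the full rank assumption it lies between $\lceil 5r/2\rceil-2$ and $3r-1$.
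\end{abstract}

\noindent{\bf MR Classification:} 15A83, 15A03, 05C50.

\section{Introduction}

The subject of this paper is the following question of D.~Ingerman and G.~Strang, recorded by Woerdeman in \cite[Section 3]{W}.

{\it Let $r$ be a positive integer and let $\A$ be a partial matrix over a field $\F$ such that
\begin{itemize}
\item[\rm (F)] each fully specified submatrix has full rank;
\item[\rm (C)] for $k\ge r$, no $k\times k$ submatrix contains more than $(2k-r)r$ specified entries.
\end{itemize}
Must $\A$ have a completion of rank at most $r$?}

The restriction $k\ge r$ is implicit in \cite{W}. Ingerman and Strang obtained a positive answer for $r=1$, and Woerdeman found a $4\times 4$ counterexample for $r=2$. We determine how large the failure can be. Over an infinite field, (F) and (C) always give a completion of rank at most $2r-1$, and for no $r$ can this bound be lowered.

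The closest earlier results we know are those of Bernstein, Blekherman and Sinn \cite{BBS}, over $\mathbb R$ and $\mathbb C$. Their Theorem 5.3 gives rank $r$ for bipartite chordal patterns, as conjectured in \cite{W}. For a general pattern satisfying (C), the rows and columns can be deleted one by one so that each has at most $2r-1$ specified entries when its turn comes. From this their Corollary 4.5 gives rank $2r-1$ for \emph{almost all} data, and their Proposition 2.9 then gives $4r-2$ for all data.

The difficulty lies in passing from almost all data to all data satisfying (F). A deletion order does not suffice for that. In Proposition \ref{special} we give partial matrices that satisfy (F) and have a deletion order with at most $r$ entries at each step, but whose minimal rank is at least $\lfloor(5r+2)/4\rfloor$. Our proof uses the exact count in (C), including its term $-r^2$.

Section 2 contains the upper bound. Section 3 contains the matching example, and further examples showing that neither (F) nor the assumption on the field can be dropped.

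\section{Minimal ranks of sparse partial matrices}

We first fix the terminology. A \emph{partial matrix} $\A$ has entries $a_{ij}\in\F$ specified at some of its positions, which form its \emph{pattern}. A \emph{completion} is a matrix over $\F$ with these entries, and $\mr\A$ is the least rank of a completion. A \emph{line} is a row or a column. The \emph{graph} of $\A$ has the lines as vertices and the specified positions as edges. We allow matrices with no rows or no columns, and regard them as fully specified of rank $0$. Conditions (F) and (C) pass to submatrices.

Our main result is the following.

\begin{theorem}\label{main}
Let $\F$ be an infinite field and $r\ge1$. Every partial matrix over $\F$ satisfying {\rm (F)} and {\rm (C)} has a completion of rank at most $2r-1$. There are such partial matrices, with graphs of arbitrarily large girth, whose minimal rank equals $2r-1$.
\end{theorem}

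A \emph{factorization of $\A$ in $\F^d$} assigns a vector $u_i\in\F^d$ to each row and a vector $v_j\in\F^d$ to each column, so that $u_i^Tv_j=a_{ij}$ at all specified positions. One exists exactly when $\mr\A\le d$. With $r$ fixed, we call a factorization \emph{regular} if the vectors of any $2r-1$ or fewer rows are linearly independent, and the same holds for columns. The upper bound will follow from a criterion for the existence of regular factorizations.

\begin{theorem}\label{regular}
Let $\F$ be infinite, let $\A$ satisfy {\rm (C)}, and let $d\ge 2r-1$. Then $\A$ has a regular factorization in $\F^d$ if and only if
\begin{equation}\label{syl}
\rank B\ge a+b-d
\end{equation}
for every fully specified $a\times b$ submatrix $B$ with $a,b\le 2r-1$. In that case the regular factorizations form an irreducible set.
\end{theorem}

Topological terms refer to the Zariski topology on $\F^N$, and irreducible sets are nonempty by convention.

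The idea of choosing vectors one at a time, and obtaining general position by showing that the order of the choices does not matter, is due to Lov\'asz, Saks and Schrijver \cite{LSS}. They used it for orthogonal representations of graphs. There the equations are homogeneous and each vector occurs in fewer than $d$ of them, so that every order is available. Here a line may have arbitrarily many specified entries. The next lemma shows that (C) still leaves enough orders.

Call a line \emph{light} if it has at most $2r-1$ specified entries, and \emph{heavy} otherwise.

\begin{lemma}\label{light}
If $\A$ satisfies {\rm (C)}, then at least one of the following holds:
\begin{itemize}
\item[\rm (i)] $\A$ is fully specified, with at most $2r-1$ rows and at most $2r-1$ columns;
\item[\rm (ii)] some light row and some light column cross at an unspecified position;
\item[\rm (iii)] there are at least $2r$ light rows or at least $2r$ light columns.
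\end{itemize}
\end{lemma}

{\bf Proof.} Let $\A$ be $a\times b$. After transposing we may assume $a\le b$. Suppose that (ii) and (iii) fail. Then there are $\alpha\le 2r-1$ light rows and $\beta\le 2r-1$ light columns, and they form a fully specified submatrix.

If $a\le r$, all columns are light. Then $b=\beta\le 2r-1$, so all rows are light too, and (i) holds. We assume $a>r$ and derive a contradiction.

There are fewer than $a$ heavy columns, since $a$ of them would form an $a\times a$ submatrix with at least $2ra$ specified entries. Write their number as $a-t$. As $a\le b$, we have $1\le t\le\beta$. Form an $a\times a$ submatrix from the heavy columns and the $t$ light columns with the most specified entries. Let $E$ be the number of specified entries in it. By (C),
\begin{equation}\label{E}
E\le 2ra-r^2=2r(a-t)+t^2-(r-t)^2 .
\end{equation}

Suppose first that $t\le\alpha$. Each light column has at least $\alpha$ specified entries, so
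$$E\ge 2r(a-t)+t\alpha\ge 2r(a-t)+t^2 .$$
Comparison with (\ref{E}) shows that $t=\alpha=r$ and that each chosen light column has exactly $\alpha$ specified entries. By the choice of these columns, every light column has exactly $\alpha$, and they all lie in light rows. Thus the $a-r>0$ heavy rows have all their specified entries in the $a-r$ heavy columns. This gives a square submatrix of order $a-r\ge 2r$ with at least $2r(a-r)$ specified entries, contrary to (C).

Suppose next that $t>\alpha$. Let $e$ be the number of specified entries of $\A$, and $h$ the number of those in heavy columns. Counting by columns and by rows, respectively, gives
$$h\ge 2r(a-t),\qquad e\ge 2r(a-\alpha)+\alpha\beta .$$
The chosen light columns contain at least the fraction $t/\beta$ of the remaining $e-h$ entries. Since $t\le\beta<2r$, we obtain
\begin{align*}
E&\ge\Big(1-\frac t\beta\Big)h+\frac t\beta\,e
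 \ \ge\ 2r(a-t)+\frac{2r}{\beta}\,t(t-\alpha)+t\alpha\\
 &>2r(a-t)+t^2 .
\end{align*}
This contradicts (\ref{E}). $\square$

\medskip

We also need a standard fact on linear systems with parameters.

\begin{lemma}\label{bundle}
Let $\F$ be infinite, let $X\subseteq\F^N$ be irreducible, and let $c\in\F^m$. Let $M(x)$ be an $m\times n$ polynomial matrix of rank $m$ at every $x\in X$. Then $Y=\{(x,y)\in X\times\F^n: M(x)y=c\}$ is irreducible.
\end{lemma}

{\bf Proof.} For each $m\times m$ minor $\mu$ of $M$ that does not vanish identically on $X$, let $X_\mu$ and $Y_\mu$ be the parts of $X$ and $Y$ where $\mu(x)\ne0$. As $\F$ is infinite, $X_\mu\times\F^{n-m}$ is irreducible. By Cramer's rule, $Y_\mu$ is its image under a rational map with denominator $\mu$, and so is irreducible. The sets $Y_\mu$ form an open cover of $Y$. They meet pairwise because the sets $X_\mu$ do. Hence $Y$ is irreducible. $\square$

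\medskip

{\bf Proof of Theorem \ref{regular}.} A regular factorization gives $B=UV$, where $U$ is $a\times d$ of rank $a$ and $V$ is $d\times b$ of rank $b$. Thus (\ref{syl}) is necessary, by Sylvester's inequality.

Now assume (\ref{syl}). Let $Z$ be the set of all factorizations of $\A$ in $\F^d$, and $X(\A)$ the open subset of regular ones. We show by induction on the number of lines that $X(\A)$ is irreducible, and in particular nonempty.

Suppose that $\A$ is of size $a\times b$ and is in case (i) of Lemma \ref{light}. This includes the start of the induction. By Lemma \ref{bundle}, the pairs $(U,V)$ with $\rank U=a$ and $UV=\A$ form an irreducible set. Its open subset defined by $\rank V=b$ is $X(\A)$. To see that this subset is nonempty, take
$$U=\begin{pmatrix}I_a&0\end{pmatrix},\qquad V=\begin{pmatrix}\A\\ V'\end{pmatrix}.$$
Since $\rank\A+(d-a)\ge b$, the $d-a$ rows of $V'$ can be chosen so that $\rank V=b$.

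Suppose now that (ii) or (iii) holds. Call two distinct light lines \emph{compatible} if they do not share a specified entry. Two light rows are always compatible, as are two light columns. We claim:
\begin{itemize}
\item[(a)] light lines exist, and any two are linked by a chain of compatible pairs;
\item[(b)] every set of at most $2r-1$ rows, and every set of at most $2r-1$ columns, omits some light line.
\end{itemize}
In case (ii) both statements are clear. In case (iii), say with at least $2r$ light rows, (b) is clear. Statement (a) holds because a light column cannot share a specified entry with each of $2r$ rows.

Let $S$ consist of one light line or of two compatible light lines, and let $\A-S$ be obtained by deleting them. Let $Y_S$ be the set of factorizations of $\A$ whose restriction to $\A-S$ is regular. This set is open in $Z$. A point of $Y_S$ consists of a point of $X(\A-S)$ and a vector for each line in $S$. Each of these vectors has to satisfy at most $2r-1$ linear equations. Their coefficient vectors belong to lines of $\A-S$, and are independent by regularity. By compatibility, no equation involves two of the new vectors. The induction hypothesis and Lemma \ref{bundle} therefore show that $Y_S$ is irreducible.

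If $x$ and $y$ are compatible, then $Y_{\{x\}}$ and $Y_{\{y\}}$ are nonempty open subsets of the irreducible set $Y_{\{x,y\}}$. So they have the same closure in $Z$. By (a), the finitely many sets $Y_{\{x\}}$, with $x$ light, are dense open subsets of one and the same irreducible set. Their intersection is therefore irreducible.

This intersection contains $X(\A)$. Conversely, take a factorization in the intersection, and a set of at most $2r-1$ rows or at most $2r-1$ columns. By (b) this set lies in $\A-\{x\}$ for some light $x$, so its vectors are independent. Thus the intersection equals $X(\A)$. $\square$

\medskip

The case $\delta=0$ of the next corollary is the upper bound in Theorem \ref{main}.

\begin{corollary}\label{defect}
Let $\F$ be infinite, let $\A$ satisfy {\rm (C)}, and let $\delta\ge0$ be an integer. If every fully specified $a\times b$ submatrix has rank at least $\min(a,b)-\delta$, then
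$$\mr\A\le 2r-1+\delta .$$
With no assumption on the values of the entries, $\mr\A\le 3r-1$.
\end{corollary}

{\bf Proof.} Put $d=2r-1+\delta$. For $a,b\le 2r-1$ we have $a+b-d\le\min(a,b)-\delta$, so Theorem \ref{regular} applies. Condition (C) excludes fully specified $(r+1)\times(r+1)$ submatrices, so $\delta=r$ is always admissible. $\square$

\section{Lower bounds for the minimal rank}

The example for Theorem \ref{main} comes from the usual count of parameters (see, e.g., \cite[Proposition 2.5]{BBS}), applied to a pattern that has many more columns than rows and no short cycles.

\begin{lemma}\label{girth}
Let $\F$ be infinite and let $p,g$ be positive integers. There is a partial matrix of minimal rank at least $p$ that has exactly $p$ specified entries in each column, all nonzero, and whose graph has no cycle of length at most $g$.
\end{lemma}

{\bf Proof.} Regular graphs of any given degree and arbitrarily large girth exist \cite{S}. Passing to the bipartite double cover, we get a $p^2$-regular bipartite graph with no cycle of length at most $g$. Say it has $n$ vertices on each side. Split each vertex on the column side into $p$ vertices of degree $p$. This does not decrease the girth, and gives an $n\times pn$ pattern with $p^2n$ positions.

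A factorization in $\F^{p-1}$ has $(p-1)(n+pn)=(p^2-1)n$ coordinates. The $p^2n$ polynomials $u_i^Tv_j$ in these coordinates, one for each specified position, are therefore algebraically dependent over $\F$. Let $f\ne0$ be a polynomial relation among them. As $\F$ is infinite, we can choose nonzero entries at which $f$ does not vanish. These admit no factorization in $\F^{p-1}$. $\square$

\medskip

{\bf End of the proof of Theorem \ref{main}.} Apply Lemma \ref{girth} with $p=2r-1$ and any $g\ge 4r^2$. There are no $4$-cycles, so a nonempty fully specified submatrix has a single row or a single column. Its entries are nonzero, so (F) holds.

If $k\ge r^2$, a $k\times k$ submatrix has at most $(2r-1)k\le(2k-r)r$ specified entries. If $r\le k<r^2$, its graph is a forest, so it has at most $2k-1$ of them, and
$$(2k-r)r-(2k-1)=(r-1)(2k-r-1)\ge0 .$$
Thus (C) holds. The minimal rank is at least $2r-1$, and equality follows from Corollary \ref{defect}. $\square$

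\medskip

For $r\ge2$ this example uses the fact that Ingerman and Strang count only in square submatrices. A stronger requirement, which is the Laman type inequality studied in \cite[Section 5]{KNN}, is
\begin{itemize}
\item[(C$'$)] for $a,b\ge r$, no $a\times b$ submatrix contains more than $(a+b-r)r$ specified entries.
\end{itemize}
All our remaining examples satisfy (C$'$). To verify this we use the following observation.
\begin{itemize}
\item[($*$)] A minimal submatrix violating (C$'$) has more than $r$ specified entries in each of its lines.
\end{itemize}
Indeed, the inequality is automatic when $a=r$ or $b=r$. So a violating submatrix has $a,b>r$, and deleting a line with at most $r$ specified entries leaves a violating submatrix.

Woerdeman's $4\times4$ example has minimal rank $3$, although generic complex data on its pattern can be completed to rank $2$ \cite[Example 3.1]{BBS}. We show that this gap between (F) and genericity can grow linearly in $r$. The pattern is a block $6$-cycle with rectangular blocks; for block cycles with invertible blocks, see \cite{GW}.

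\begin{proposition}\label{special}
Let $\F$ be infinite and $r\ge2$. There is a partial matrix satisfying {\rm (F)} and {\rm (C$'$)} whose minimal rank is at least $\lfloor(5r+2)/4\rfloor$, while generic data on the same pattern have a completion of rank $r$.
\end{proposition}

{\bf Proof.} Put $n=\lfloor r/2\rfloor$ and consider
$$\A=\begin{pmatrix}B_1&B_1G&?\\ B_2&?&B_2G\\ ?&C_1&C_2\end{pmatrix},$$
where the $B_i$ are $r\times r$, $G$ is $r\times n$, and the $C_i$ are $n\times n$. Delete the last block row, then the last two block columns, then the remaining rows, and then the remaining columns. Each line has at most $r$ specified entries when it is deleted, so (C$'$) follows from ($*$).

Generic data on this pattern have the blocks $B_1G_1$ and $B_2G_2$ in place of $B_1G$ and $B_2G$, with $(G_1\ \ G_2)$ of rank $2n$. Solve $B_3(G_1\ \ G_2)=(C_1\ \ C_2)$ for $B_3$. The block rows $B_i(I\ \ G_1\ \ G_2)$, $i=1,2,3$, then form a completion of rank $r$.

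We return to $\A$. Each fully specified submatrix lies in one block row or one block column. As the $B_i$, $G$ and $C_i$ vary, the specified part of any one block row or block column ranges over a dense set of matrices. So every fully specified minor is a nonzero polynomial in these parameters. Choose the parameters so that all these minors and $\det(C_1-C_2)$ are nonzero. Then (F) holds.

Let $(Q\ \ W_1\ \ W_2)$ be a completion of rank $r+t$. For $i=1,2$ the matrix $B_i$ is invertible, so the vectors in the column space that vanish on block row $i$ form a space of dimension $t$. That space contains the columns of $W_i-QG$. Hence
$$n=\rank(C_1-C_2)\le\rank\big((W_1-QG)-(W_2-QG)\big)\le 2t ,$$
and $r+t\ge r+\lceil n/2\rceil=\lfloor(5r+2)/4\rfloor$. $\square$

\medskip

Next we show that without (F) even the factor $2$ in Theorem \ref{main} is lost. The construction glues many blocks along a sparse common part, in the spirit of the ``double banana'' examples of rigidity theory.

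\begin{theorem}\label{arbitrary}
Let $\F$ be infinite and $r\ge2$. There is a partial matrix satisfying {\rm (C$'$)} whose minimal rank is at least $\lceil 5r/2\rceil-2$.
\end{theorem}

{\bf Proof.} Let $\mathcal K$ be given by Lemma \ref{girth} with $p=\lceil r/2\rceil$ and $g=4r$. Let $\Delta$ be the $(r-1)\times(r-1)$ partial matrix with ones on the diagonal, zeros below it, and unspecified entries above it. For every choice of a set $P$ of $p$ rows and a set $Q$ of $p$ columns of $\mathcal K$, add $2(r-1)$ new rows and $2(r-1)$ new columns, which together with $P$ and $Q$ form
\begin{equation}\label{frame}
\begin{pmatrix}\Delta&?&?\\ 0&\mathcal K[P,Q]&?\\ 0&0&\Delta\end{pmatrix}.
\end{equation}
We call these new lines the \emph{frame} of $(P,Q)$. They have no specified entries other than those shown. Let $\A$ be the resulting partial matrix.

In any completion of $\A$, the completion of $\mathcal K$ has rank at least $p$, so its submatrix on some $P\times Q$ is nonsingular. The corresponding submatrix (\ref{frame}) is then nonsingular as well. Its order is $2(r-1)+p=\lceil5r/2\rceil-2$.

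Suppose that (C$'$) fails, and let $\mathcal H$ be a minimal violating submatrix. If it has $\ell$ lines and $e$ specified entries, then $e-r\ell>-r^2$. By ($*$), no line in the first block row or the last block column of (\ref{frame}) occurs in $\mathcal H$. Also some frame meets $\mathcal H$, because a column of $\mathcal K$ has only $p\le r$ specified entries within $\mathcal K$.

Consider a frame that meets $\mathcal H$. Let $\mathcal H$ contain $\alpha$ of its rows and $\beta$ of its columns, and $p'$ rows of $P$ and $q'$ columns of $Q$. Then $\alpha,\beta\le r-1$. Within $\mathcal H$, each of these $\alpha$ rows has $\beta+q'$ specified entries, and each of these $\beta$ columns has $\alpha+p'$. Since $p',q'\le r$, it follows from ($*$) that $\alpha$ and $\beta$ are both positive, and that $\alpha+p'>r$ and $\beta+q'>r$. The contribution of the frame to $e-r\ell$ is
$$\alpha\beta+\alpha q'+\beta p'-r(\alpha+\beta)=(\alpha+p'-r)(\beta+q'-r)-(r-p')(r-q').$$
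Raising $\alpha$ and $\beta$ to $r-1$ can only increase this. So the contribution is at most
\begin{equation}\label{contribution}
(r-1)(p'+q'-r-1),
\end{equation}
which is at most $0$ because $2p\le r+1$.

Let $\mathcal H$ contain $\ell_0$ lines and $e_0$ specified entries of $\mathcal K$. If $\ell_0\ge4r$, then
$$e-r\ell\le e_0-r\ell_0\le(p-r)\ell_0\le-2r(r-1)\le-r^2 .$$
If $\ell_0<4r$, these lines span a forest. For a frame that meets $\mathcal H$ we have $0<p'+q'\le\ell_0$, so $e_0\le\ell_0-1$. Using (\ref{contribution}) for this frame gives
$$e-r\ell\le(\ell_0-1)-r\ell_0+(r-1)(\ell_0-r-1)=-r^2 .$$
In both cases we have a contradiction. $\square$

\medskip

The question was posed over an arbitrary field. The following example shows that for $r\ge2$ there is no bound at all over a finite field with at least three elements.

\medskip

{\bf Example.} Let $\F$ have $q\ge3$ elements, and pick $\omega\in\F\setminus\{0,1\}$. Take $n$ rows, and one column for each pair $i<j$. In that column specify $1$ in row $i$, $\omega$ in row $j$, and nothing else. There is no fully specified $2\times2$ submatrix, so (F) holds. By ($*$), condition (C$'$) holds for every $r\ge2$. The $n$ rows of a completion are distinct vectors of its row space, so the minimal rank is at least $\log_q n$.

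\medskip

Two related questions are not settled here. Under (F) and the stronger count (C$'$), the bound $2r-1$ is attained for $r\le2$, but we do not determine the best bound for larger $r$. Under (C) alone, there is a gap between Theorem \ref{arbitrary} and Corollary \ref{defect}. We expect the lower bound to be the right one.

\begin{conjecture}
There is an absolute constant $c$ such that every partial matrix over an infinite field satisfying {\rm (C)} has a completion of rank at most $5r/2+c$.
\end{conjecture}

Regular factorizations alone cannot give this. The $r\times(2r-1)$ zero matrix satisfies (C), and by (\ref{syl}) it has no regular factorization in dimension less than $3r-1$.

\end{document}
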